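# Contrastive Minimisers Beyond the Simplex: From Exact Alignment to Diverging Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

What remains of the optimum of a contrastive loss once the batch no longer fits on a simplex? For $M\le d+1$ positive pairs in dimension $d$, Koromilas et al. (2024) proved that InfoNCE, SimCLR, DCL and DHEL are all minimised by a perfectly aligned regular simplex. We study larger batches at positive temperature. The minimisers of SimCLR and DCL are exactly aligned for every batch size, dimension and temperature, and DCL always has the same minimisers as DHEL. For symmetric InfoNCE we prove exact alignment outside an explicit bounded window of batch sizes, hence for all sufficiently large batches at any dimension and temperature. The agreement between the losses is more fragile than alignment. At low temperature it fails for every $d+2\le M\le 2d-1$. It returns at $M=2d$, where for $d\ge8$ the cross-polytope is the only minimiser of SimCLR, DCL and DHEL at every temperature.

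## 1. Introduction

The main theorem of Koromilas et al. (2024), with its companion for their loss DHEL, has two conclusions: optimal positive pairs coincide, and the common variants of InfoNCE select the same configuration. Both require $M\le d+1$. The proof applies Jensen's inequality in a form that is tight only when all negatives are equidistant, so it cannot identify the optimum of a larger batch. Yet batches larger than the dimension are routine in practice.

Finding the optimum for every $M$ would be a hyperspherical energy problem of a kind that is solved only in special cases. We show that alignment can be proved *without knowing the optimal configuration*. Each loss then reduces to an energy of a single point set, and these energies can be compared.

We make three contributions:

- We remove the batch size condition from the alignment statement for a family that contains SimCLR and DCL (Theorem 4.1).
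- We prove exact alignment for symmetric InfoNCE for all $M$ outside an explicit bounded window, in every dimension and at every temperature (Theorem 4.3).
- For $d\ge8$ and $M\le2d$, we show that SimCLR, DCL and DHEL agree at all temperatures if and only if $M\le d+1$ or $M=2d$, and we identify the minimiser at $M=2d$ (Section 5).

## 2. Related Work

**The simplex regime.** Lu & Steinerberger (2022) obtained the simplex for cross-entropy, and Cho et al. (2023) for symmetric InfoNCE. Koromilas et al. (2024) treated general loss families. Lee et al. (2025) enlarged these families, still assuming $M\le d+1$.

**Beyond the simplex.** Cho et al. (2023) pose $M>d+1$ as an open problem. They obtain the cross-polytope for InfoNCE at $M=2d$ among configurations *assumed* to be aligned and antipodal. Koromilas et al. (2024) obtain it for kernel losses, which are plain sums over pairs. Jiang et al. (2024) and Alcala et al. (2026) study cross-entropy as the temperature tends to zero. The latter prove alignment in that limit for $d+2\le M\le2d$, and at positive temperature they optimise over zero-temperature solutions. Wang & Isola (2020) and Cai et al. (2026) analyse the infinite-batch limit. Behnia & Thrampoulidis (2024) prove class collapse for the supervised contrastive loss when the temperature is high enough.

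**Techniques we borrow.** Theorem 4.1 adapts to in-batch negatives the random-representative argument that Awasthi et al. (2022) used for a population loss. Two steps in the proof of Theorem 4.3 are weighted versions of Zykov symmetrisation and the Caro–Wei bound from extremal graph theory (see Aigner, 1995). The interpolation step in Theorem 5.1 follows the approach of Cohn & Kumar (2007).

## 3. Preliminaries and Notation

**Mini-batch losses.** Let $d,M\ge2$, let $\tau>0$ be the temperature, and put $\beta=1/\tau$. A batch consists of $U=(u_i)$ and $V=(v_i)$ in $(\mathbb S^{d-1})^M$, and it is *aligned* if $U=V$. The three families of Koromilas et al. (2024) are

$$
\begin{aligned}
L_{\rm a}(U,V)&=\frac1M\sum_i\psi\Big(\sum_{j\ne i}\phi\big((v_j-v_i)^\top u_i\big)\Big),\\
L_{\rm b}(U,V)&=\frac1M\sum_i\psi\Big(\sum_{j\ne i}\big[\phi\big((v_j-v_i)^\top u_i\big)+\phi\big((u_j-v_i)^\top u_i\big)\big]\Big),\\
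L_{\rm c}(U,V)&=\frac1M\sum_i\psi\Big(\sum_{j\ne i}\phi\big((u_j-v_i)^\top u_i\big)\Big),
\end{aligned}
$$

where we take $\phi,\psi$ continuous on intervals containing their arguments. The four named losses all use $\phi(x)=e^{\beta x}$ and are listed in Table 1. As in that work, we always minimise the symmetric version $\bar L(U,V)=\frac12(L(U,V)+L(V,U))$. "Minimiser" means global minimiser.

**Single-view energies.** Let $K(w,w')=e^{\beta(w^\top w'-1)}$. For $\eta\ge0$ and $W\in(\mathbb S^{d-1})^M$, define

$$
\mathcal H_\eta(W)=\frac1M\sum_i\log\Big(\eta+\sum_{j\ne i}K(w_i,w_j)\Big).
$$

*Table 1. The four losses and their values on aligned batches.*

| Loss | Family | $\psi(x)$ | $\bar L(W,W)$ |
|---|---|---|---|
| InfoNCE | $L_{\rm a}$ | $\log(1+x)$ | $\mathcal H_1(W)$ |
| SimCLR | $L_{\rm b}$ | $\log(1+x)$ | $\mathcal H_{1/2}(W)+\log2$ |
| DCL | $L_{\rm b}$ | $\log x$ | $\mathcal H_0(W)+\log2$ |
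| DHEL | $L_{\rm c}$ | $\log x$ | $\mathcal H_0(W)$ |

Finally, let $\kappa=\mathbb E\,K(w,w')$ with $w'$ uniform on the sphere. This number depends only on $d$ and $\tau$. The product $\lambda=M\kappa$ measures how crowded the batch is at the scale of the kernel.

## 4. Alignment at Large Batch Sizes

**Losses with within-view negatives.** Our first result needs no condition on $M$ and no convexity. It assumes concavity of $\psi$, which every loss in Table 1 has (proof in Appendix B.1).

**Theorem 4.1.** *Let $L$ be $L_{\rm b}$ or $L_{\rm c}$. Assume that (1) $\phi$ is strictly increasing and (2) $\psi$ is strictly increasing and concave. If $U\ne V$, there is a $W$ with $w_i\in\{u_i,v_i\}$ such that $\bar L(W,W)<\bar L(U,V)$. Hence, for all $M$ and $d$, every minimiser is aligned.*

**Corollary 4.2.** *For all $M,d,\tau$, the minimisers of SimCLR are the batches $(W,W)$ with $W\in\arg\min\mathcal H_{1/2}$. DCL and DHEL have the same minimisers, namely the batches $(W,W)$ with $W\in\arg\min\mathcal H_0$. For these two losses, every batch satisfies*
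$$\frac1M\sum_i\|u_i-v_i\|^2\le2\tau\big(\bar L(U,V)-\min\bar L\big).$$

**InfoNCE.** This loss never compares $u_i$ with $u_j$. Keeping one view of each pair therefore creates interactions that the original loss does not control, and a different argument is needed (proof in Appendix B.2).

**Theorem 4.3.** *Assume that one of the following holds:*

$$
\text{(1)}\quad M\kappa\ \ge\ 22\Big(1+\frac{2}{(d-1)\tau}\Big),\qquad\qquad
\text{(2)}\quad M\kappa\ \le\ \min\Big\{\frac17,\ \frac{2\sqrt\tau}5\Big\}.
$$

*Then the minimisers of symmetric InfoNCE are exactly the batches $(W,W)$ with $W\in\arg\min\mathcal H_1$.*

**Corollary 4.4.** *For fixed $d$ and $\tau$, symmetric InfoNCE has only aligned minimisers for all but finitely many $M$. For each $d\ge3$ there are $c_d,C_d>0$ such that, for every $M\ge180$, it has only aligned minimisers at all temperatures*
$$\tau\notin\big[c_dM^{-2/(d-2)},\ C_dM^{-2/(d+1)}\big].$$

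Alignment thus holds exactly from a finite batch size onwards. The proof under condition (1) looks at the most misaligned pair in a relaxed problem. Misalignment can pay off only if that pair receives more softmax weight from the others than it gives to them. In a crowded optimal batch, this surplus is too small to cover the cost imposed by the curvature of the sphere.

## 5. Minima of Decoupled Losses

It remains to ask whether the energies $\mathcal H_\eta$ have the same minimisers. Universal optimality (Cohn & Kumar, 2007) does not answer this. It concerns the *sum* of the energies of the individual points, whereas $\mathcal H_0$ depends on their *product*, which can be lowered by making them unequal.

**Theorem 5.1.** *Assume that (1) $d\ge8$ and (2) $M=2d$. For all $\tau>0$ and $\eta\ge0$, the minimisers of $\mathcal H_\eta$ are exactly the cross-polytopes, that is, the sets consisting of an orthonormal basis and its negative. Hence the minimisers of SimCLR, DCL and DHEL are exactly the aligned cross-polytopes.*

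Between the simplex and the cross-polytope, unequal energies do help.

**Theorem 5.2.** *Assume that (1) $d+2\le M\le2d-1$ and (2) $\tau\le M^{-5}/65$. Then no minimiser of DCL or DHEL minimises SimCLR or InfoNCE.*

The proofs are in Appendices B.3 and B.4. Koromilas et al. (2024) proved that for $M\le d+1$ and every $\tau$, the minimisers of all four losses are the aligned regular simplices centred at the origin. Combining the three results gives a classification.

**Corollary 5.3.** *Let $d\ge8$ and $M\le2d$. SimCLR, DCL and DHEL have the same minimisers at every temperature if and only if $M\le d+1$ or $M=2d$.*

## 6. Discussion

**What decoupling changes.** Passing from DCL to DHEL removes one view of each negative and never changes the mini-batch optimum. Passing from SimCLR to DCL removes the positive from the denominator, and for $d\ge3$ this can change the optimum already at $M=d+2$. The threshold $d+1$ in the earlier theorem is therefore sharp for agreement between the losses.

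**Experimental settings.** Koromilas et al. (2024) train SimCLR, DCL and DHEL with $d=128$ and $M\in\{32,64,128,256\}$. Their theorems cover the first three batch sizes, and Theorem 5.1 covers the fourth.

**Limitations.** We neither prove nor disprove alignment for InfoNCE between the two thresholds of Theorem 4.3. Theorem 4.1 does not cover those members of $L_{\rm b}$ with non-concave $\psi$ that the earlier theorem allows when $M\le d+1$. Theorem 5.1 leaves out $d\le7$, and the temperature in Theorem 5.2 is far below practical values. We do not identify the minimisers of $\mathcal H_\eta$ for general $M$. All results concern freely chosen embeddings of one batch.

## 7. Conclusion

The two conclusions of the simplex theorem extend differently. Exact alignment holds at every batch size for SimCLR, DCL and DHEL, and outside a bounded window for InfoNCE. Agreement on the optimal geometry can fail as soon as the batch has one pair too many for a simplex.

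## Appendix A. Additional Preliminaries

For a configuration $W$, write $t_{ij}=w_i^\top w_j$, $D_{ij}=1-t_{ij}$ and $K_{ij}=e^{-\beta D_{ij}}$. We use four standard facts.

**(F1)** For real $f_i$, we have $\sum_{i,j}f_if_jK_{ij}\ge\kappa(\sum_if_i)^2$. Indeed, $K$ is positive semidefinite by its power series. Apply this to the signed measure $\sum_if_i\delta_{w_i}-(\sum_if_i)\mu$, where $\mu$ is the uniform probability measure.

**(F2)** For a unit vector $p$, the spherical Laplacian of $w\mapsto h(w^\top p)$ is $(1-t^2)h''(t)-(d-1)t\,h'(t)$, where $t=w^\top p$.

**(F3)** Jensen's inequality gives $\kappa\ge e^{-\beta}$. For $\tau\le1$, the ratio $\kappa/\tau^{(d-1)/2}$ lies between two positive constants depending only on $d$. This follows because $w^\top w'$ has density proportional to $(1-t^2)^{(d-3)/2}$.

**(F4)** At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products (Rankin, 1955).

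## Appendix B. Deferred Proofs

### B.1 Alignment with Within-View Negatives

*Proof of Theorem 4.1 and Corollary 4.2.* Let $a_i=u_i^\top v_i\le1$. Since $U\ne V$, some $a_i<1$.

**Part I: $L_{\rm b}$.** Independently for each $i$, let $w_i$ be $u_i$ or $v_i$ with probability $1/2$ each. Averaging over $w_i$ produces the symmetrisation, and averaging over $w_j$ produces the two kinds of negatives. Hence

$$
\begin{aligned}
\bar L_{\rm b}(U,V)&=\frac1M\sum_i\mathbb E\,\psi\Big(\mathbb E\Big[2\sum_{j\ne i}\phi(w_i^\top w_j-a_i)\,\Big|\,w_i\Big]\Big)\\
&\overset{(a)}\ge\frac1M\sum_i\mathbb E\,\psi\Big(2\sum_{j\ne i}\phi(w_i^\top w_j-a_i)\Big)
\overset{(b)}>\mathbb E\,\bar L_{\rm b}(W,W).
\end{aligned}
$$

Here (a) is Jensen's inequality for the concave function $\psi$, and (b) replaces each $a_i$ by $1$. Some outcome $W$ therefore has smaller loss than $(U,V)$.

**Part II: $L_{\rm c}$.** Replacing each $a_i$ by $1$ gives $\bar L_{\rm c}(U,V)>\frac12(\bar L_{\rm c}(U,U)+\bar L_{\rm c}(V,V))$, so $W=U$ or $W=V$ works.

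The description of the minimisers now follows from Table 1. For DCL and DHEL, replacing $a_i$ by $1$ lowers the expression by exactly $\frac\beta M\sum_i(1-a_i)=\frac\beta{2M}\sum_i\|u_i-v_i\|^2$. This gives the last claim. ∎

### B.2 Alignment for InfoNCE

We first merge each positive pair into one point. For unit vectors $u,v$, define

$$
\sigma=\tfrac14\|u-v\|^2,\qquad a=\max\{0,-u^\top v\},\qquad \tilde u=u+2av,\qquad w=\frac{\tilde u+v}{\|\tilde u+v\|}.
$$

Then $\|\tilde u\|=1$ and $\tilde u^\top v=|u^\top v|$, so $w$ is well defined.

**Lemma B.1.** *For two pairs $(u,v)$ and $(u',v')$, the quantity $\Gamma=(u-u')^\top(v-v')$ satisfies*

$$\Gamma\le\Big(1-\frac{\sigma+\sigma'}5\Big)\|w-w'\|^2. \tag{1}$$

*If $\sigma+\sigma'\le\frac14$, then also*

$$\Gamma\le\Big(1-\frac{\sigma+\sigma'}2\Big)\|w-w'\|^2-\frac38\big(\sqrt\sigma-\sqrt{\sigma'}\big)^2. \tag{2}$$

*Proof.* Put $y=\frac12(\tilde u+v)$, $z=\frac12(\tilde u-v)$, $c=\|y\|$ and $s=\|z\|$, and likewise with primes. Then $c^2+s^2=1$, $c^2-s^2=|u^\top v|$ and $\sigma=s^2+a$. Let $\alpha=a+a'\le2$. Since $2(av-a'v')^\top(v-v')=\alpha\|v-v'\|^2$,

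$$
\begin{aligned}
\Gamma&=\|y-y'\|^2-\|z-z'\|^2-\alpha\|v-v'\|^2,\\
\|y-y'\|^2&=cc'\|w-w'\|^2+(c-c')^2 .
\end{aligned}
$$

Let $g=\frac14(|u^\top v|+|u'^\top v'|)$. Because $cc'\ge ss'$, we have $(c+c')^2-(s+s')^2\ge4g\ge g(c+c')^2$. Hence

$$(c-c')^2=(s-s')^2\frac{(s+s')^2}{(c+c')^2}\le(1-g)\|z-z'\|^2,$$

and so

$$\Gamma\le cc'\|w-w'\|^2-g\|z-z'\|^2-\alpha\|v-v'\|^2. \tag{3}$$

Now $g\ge\alpha/4$ and $y-y'=(z-z')+(v-v')$. By Cauchy–Schwarz,

$$\tfrac14\|z-z'\|^2+\|v-v'\|^2\ge\tfrac15\|y-y'\|^2\ge\tfrac15cc'\|w-w'\|^2 .$$

Thus $\Gamma\le cc'(1-\alpha/5)\|w-w'\|^2$. With $b=s^2+s'^2$, we have $cc'\le1-b/2$ and $(1-b/2)(1-\alpha/5)\le1-(\alpha+b)/5$. Since $\alpha+b=\sigma+\sigma'$, this proves Eq. (1).

If $\sigma+\sigma'\le\frac14$, then $\alpha=0$, $s=\sqrt\sigma$, $s'=\sqrt{\sigma'}$ and $g=\frac12(1-\sigma-\sigma')\ge\frac38$. Eq. (3) then gives Eq. (2). ∎

*Proof of Theorem 4.3.* By Table 1, it suffices to show that every minimiser is aligned.

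**Part I: A relaxation.** Attach $w_i$, $\sigma_i$ and $\Gamma_{ij}$ to a batch as above. The mean of $(v_j-v_i)^\top u_i$ and $(u_j-u_i)^\top v_i$ is $\sigma_i-\sigma_j-\Gamma_{ij}/2$. Define

$$
A_{ij}=e^{\beta(\sigma_i-\sigma_j-\Gamma_{ij}/2)},\qquad
B_{ij}=e^{\beta(\sigma_i-\sigma_j-\gamma_{ij}D_{ij})},\qquad
\gamma_{ij}=1-\frac{\sigma_i+\sigma_j}5\in\big[\tfrac35,1\big].
$$

Both matrices have unit diagonal. Cauchy–Schwarz and Eq. (1) give

$$M\bar L(U,V)\ge\sum_i\log\sum_jA_{ij}\ge\sum_i\log\sum_jB_{ij}=:G(W,\sigma). \tag{4}$$

Moreover $A_{ij}\ge B_{ij}$, and

$$\sqrt{B_{ij}B_{ji}}=K_{ij}\,e^{\beta(\sigma_i+\sigma_j)D_{ij}/5}\ge K_{ij}. \tag{5}$$

**Part II: Condition (1).** Put $\rho=1+2\beta/(d-1)$, so that the condition reads $\lambda\ge22\rho$. Regard $G$ as a function on the compact set $(\mathbb S^{d-1})^M\times[0,1]^M$. We claim that all its minimisers have $\sigma=0$.

The claim suffices. It implies $\min G=M\min\mathcal H_1\ge M\min\bar L$. By Eq. (4), a minimiser of $\bar L$ then yields a minimiser of $G$, so it has $\sigma=0$.

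Suppose that $(W,\sigma)$ minimises $G$, and fix an index $i$ with $\sigma_i=\max_j\sigma_j>0$. Set

$$r_j=\sum_lB_{jl}\ge1,\qquad P_{jl}=B_{jl}/r_j,\qquad q_l=\sum_jP_{jl},\qquad Q_j=P_{ij}+P_{ji}.$$

The rows of $P$ sum to $1$, $P_{jj}=1/r_j$, and $\sum_lq_l=M$.

*Step 1: a lower bound on $q_i$.* Since $\sigma_i$ can be decreased,

$$0\ge\frac1\beta\frac{\partial G}{\partial\sigma_i}=1-q_i+\frac15\sum_{j\ne i}Q_jD_{ij}. \tag{6}$$

In particular $q_i\ge1$.

Next, move $w_i$ to a point $w$, and let $b_j=\beta\gamma_{ij}$. By concavity of the logarithm, the change in $G$ is at most $\sum_{j\ne i}Q_j(e^{b_j(w-w_i)^\top w_j}-1)$. This function of $w$ is therefore nonnegative, and it vanishes at $w_i$. Its Laplacian at $w_i$ is nonnegative, so (F2) gives

$$\sum_{j\ne i}Q_j\big[b_j^2(1-t_{ij}^2)-(d-1)b_j(1-D_{ij})\big]\ge0 .$$

Using $1-t_{ij}^2\le2D_{ij}$ and $\frac35\beta\le b_j\le\beta$, we obtain $\sum_{j\ne i}Q_jD_{ij}\ge\frac3{5\rho}\sum_{j\ne i}Q_j$. Also $\sum_{j\ne i}Q_j=1+q_i-2/r_i\ge2(1-1/r_i)$. Eq. (6) now yields

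$$q_i-1\ge\frac6{25\rho}\Big(1-\frac1{r_i}\Big). \tag{7}$$

*Step 2: an exchange inequality.* For $j\ne k$, replace $(w_j,\sigma_j)$ by a copy of $(w_k,\sigma_k)$. Let $x=e_k-e_j\in\mathbb R^M$ and $n=\mathbf1+x$, the vector of multiplicities. The entry of $B$ between identical copies is $1$, so the new value of $G$ is

$$\sum_ln_l\log(Bn)_l\le\sum_ln_l(\log r_l-1)+n^\top Pn .$$

Since $P\mathbf1=\mathbf1$, we have $n^\top Pn=M+q_k-q_j+x^\top Px$. Furthermore $x^\top Px\le1/r_j+1/r_k$. The new value is at least $\sum_l\log r_l$, so

$$\log r_j+q_j-\frac1{r_j}\ \le\ \log r_k+q_k+\frac1{r_k}. \tag{8}$$

This also holds trivially for $j=k$.

*Step 3: an upper bound on $q_i$.* Put $Z_j=r_je^{-2\beta\sigma_j}$. The matrix with entries $Z_jP_{jl}=e^{-\beta(\sigma_j+\sigma_l+\gamma_{jl}D_{jl})}$ is symmetric. Choose $k$ minimising $Z_k$. Then

$$q_k=\sum_jP_{kj}\frac{Z_k}{Z_j}\le1,\qquad r_k=Z_ke^{2\beta\sigma_k}\le Z_ie^{2\beta\sigma_i}=r_i .$$

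The function $\log r+1/r$ increases on $[1,\infty)$. Hence Eq. (8) with $j=i$ gives

$$q_i-1\le2/r_i. \tag{9}$$

Together with Eq. (7), this shows $r_i\le1+25\rho/3\le10\rho$.

*Step 4: a contradiction.* Let $f_j=1/r_j$. By the AM–GM inequality, Eq. (5) and (F1),

$$\sum_jf_j=\sum_{j,l}f_j^2B_{jl}\ge\sum_{j,l}f_jf_l\sqrt{B_{jl}B_{lj}}\ge\kappa\Big(\sum_jf_j\Big)^2 .$$

So the mean of the $f_j$ is at most $1/\lambda$. Therefore

$$\log\lambda-\frac1\lambda\overset{(a)}\le\frac1M\sum_j\Big(\log r_j-\frac1{r_j}\Big)\overset{(b)}\le\log r_i+\frac3{r_i}\overset{(c)}\le3+\log\rho .$$

- (a) holds because $f\mapsto-\log f-f$ is convex and decreasing.
- (b) follows by averaging Eq. (8) over $j$ with $k=i$ and applying Eq. (9).
- (c) holds because $\log r+3/r$ attains its maximum over $[1,10\rho]$ at an endpoint, and $\log10+0.3<3$.

Thus $\lambda-1\le\lambda e^{-1/\lambda}\le e^3\rho$. This gives $\lambda<22\rho$, a contradiction.

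**Part III: Condition (2).** Take any batch with $U\ne V$. We construct an aligned batch with smaller loss. Put

$$R_i=\sum_jA_{ij}\ge1,\qquad f_i=1/R_i,\qquad I=\{i:\log R_i\le2\lambda\}.$$

We first show that for distinct $i,j\in I$,

$$f_iA_{ij}+f_jA_{ji}\ge(f_i+f_j)K_{ij},\quad\text{strictly if }\sigma_i+\sigma_j>0. \tag{10}$$

By Eq. (5), $K_{ij}\le\sqrt{A_{ij}A_{ji}}\le e^{2/7}-1<e^{-1}$, so $D_{ij}>\tau$. Since $|\log(f_i/f_j)|\le2\lambda$, we also have

$$f_i+f_j\le2\sqrt{f_if_j}\cosh\lambda,\qquad|f_i-f_j|\le\lambda(f_i+f_j).$$

If $\sigma_i+\sigma_j>\frac14$, then by AM–GM and Eq. (5) the left side of Eq. (10) is at least $2\sqrt{f_if_j}K_{ij}e^{1/20}$. This suffices because $\cosh\lambda\le e^{\lambda^2/2}<e^{1/20}$.

Otherwise, let $x=\sqrt{\sigma_i}+\sqrt{\sigma_j}$ and $y=|\sqrt{\sigma_i}-\sqrt{\sigma_j}|$. Eq. (2), together with $D_{ij}>\tau$ and $\sigma_i+\sigma_j\ge x^2/2$, gives

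$$\log(A_{ij}/K_{ij})\ge\beta\big(\sigma_i-\sigma_j+\tfrac\tau4x^2+\tfrac3{16}y^2\big),$$

and likewise with $i$ and $j$ exchanged. By $e^t\ge1+t$ and $|\sigma_i-\sigma_j|=xy$, the left side of Eq. (10) exceeds the right side by at least

$$\beta(f_i+f_j)K_{ij}\big(\tfrac\tau4x^2+\tfrac3{16}y^2-\lambda xy\big).$$

This quadratic form is positive definite because $\lambda^2\le4\tau/25<3\tau/16$. Eq. (10) follows.

Now set $w_i'=w_i$ for $i\in I$, and draw the remaining $m=M-|I|$ points independently and uniformly. Let $R_i'=\sum_jK(w_i',w_j')$. For $i\notin I$, we have $\mathbb E\log R_i'\le\mathbb ER_i'-1\le\lambda$. For $i\in I$,

$$\mathbb E\log R_i'-\log R_i\le f_i(\mathbb ER_i'-R_i)\le f_i\sum_{j\in I}(K_{ij}-A_{ij})+m\kappa .$$

Summing, and using Eq. (4) and $|I|\,m\kappa\le m\lambda$, we get

$$M\big(\mathbb E\,\mathcal H_1(W')-\bar L(U,V)\big)\le\sum_{i,j\in I}f_i(K_{ij}-A_{ij})+\sum_{i\notin I}(2\lambda-\log R_i).$$

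Both sums are nonpositive. If $m>0$, the second is negative. If $m=0$, the first is negative by Eq. (10), since some $\sigma_i>0$. So some outcome $(W',W')$ has smaller loss than $(U,V)$. ∎

*Proof of Corollary 4.4.* For fixed $d$ and $\tau$, condition (1) holds for all large $M$. For the second claim we use (F3). If $\tau\ge1$, then $\rho\le3$ and $\kappa\ge1/e$, so condition (1) holds for $M\ge180$. If $\tau\le1$, then $\rho\le3/\tau$. Condition (1) then holds when $M\tau^{(d+1)/2}$ exceeds a constant depending on $d$, and condition (2) holds when $M\tau^{(d-2)/2}$ is below another such constant. ∎

### B.3 Minima at $M=2d$

*Proof of Theorem 5.1.* Here $M\ge16$. Put $E_i=\sum_{j\ne i}e^{\beta t_{ij}}$, and let $E^*=M-2+e^{-\beta}$ be its value on a cross-polytope. We prove that

$$\sum_i\log(E_i/E^*)\ge0, \tag{11}$$

with equality only for cross-polytopes. The theorem then follows from Jensen's inequality and Corollary 4.2, because $x\mapsto\log(\eta+e^{x-\beta})$ is convex and strictly increasing.

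Define

$$c=\sum_iw_i,\qquad S=\sum_iw_iw_i^\top,\qquad T=S-2I_d,\qquad m_i=w_i^\top c,\qquad e_i=w_i^\top Tw_i .$$

Write $\|T\|$ for the Frobenius norm. Since $\operatorname{tr}T=0$,

$$\sum_im_i=\|c\|^2,\quad\sum_ie_i=\|T\|^2,\quad\sum_{j\ne i}t_{ij}=m_i-1,\quad\sum_{j\ne i}t_{ij}(1+t_{ij})=m_i+e_i .$$

If $\|c\|^2\ge M$, Jensen's inequality gives

$$\sum_i\log E_i\ge M\log(M-1)+\beta\frac{\|c\|^2-M}{M-1}>M\log E^*.$$

We may therefore assume $\|c\|^2<M$.

**Part I: A bound for each point.** Let $a=1-e^{-\beta}$ and $b=\beta-a>0$. On $[-1,1]$, define

$$p(t)=1+at>0,\qquad h(t)=p(t)\big(\beta t-\log p(t)\big).$$

Then $h(0)=h(-1)=0$, $h'(0)=b$ and $h'''=a^3/p^2>0$. The Hermite remainder formula gives, for some $\xi\in[-1,1]$,

$$h(t)-bt(1+t)=\tfrac16h'''(\xi)\,t^2(1+t)\ge0, \tag{12}$$

with equality only for $t\in\{0,-1\}$.

Let $N=E^*/a>M-2$. Then $Y_i:=\sum_{j\ne i}p(t_{ij})=a(N+m_i)$. Jensen's inequality with weights $p(t_{ij})/Y_i$ gives $\log E_i\ge\log Y_i+Y_i^{-1}\sum_{j\ne i}h(t_{ij})$. By Eq. (12),

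$$\log\frac{E_i}{E^*}\ge\log\Big(1+\frac{m_i}N\Big)+\frac ba\,s_i,\qquad s_i:=\frac{m_i+e_i}{N+m_i}.$$

We show that each of the two terms has a nonnegative sum over $i$.

**Part II: The logarithms.** We have $|m_i|/N\le\sqrt M/(M-2)\le\frac27$. For $|x|\le\frac27$,

$$\log(1+x)\ge x-\frac{x^2}{2(1-|x|)}\ge x-0.7x^2.$$

Since $m_i^2\le\|c\|^2$ and $M/N\le\frac87$,

$$\sum_i\log\Big(1+\frac{m_i}N\Big)\ge\frac{\|c\|^2}N\Big(1-0.7\frac MN\Big)\ge0 .$$

**Part III: The ratios.** Summing $Ns_i=m_i+e_i-s_im_i$, we see that it suffices to prove

$$\sum_is_im_i\le\|c\|^2+\|T\|^2 .$$

Let $\Lambda$ be the largest eigenvalue of $S$. Then

$$\sum_im_i^2=c^\top Sc\le\Lambda\|c\|^2,\qquad\sum_ie_i^2\le\operatorname{tr}(T^2S)\le\Lambda\|T\|^2 .$$

Suppose first that $\Lambda\ge M/4+4$. Then $\|T\|^2\ge(\Lambda-2)^2\ge\Lambda M/4$. Also $|s_i|\le1$, because $|m_i+e_i|\le\sum_{j\ne i}(1+t_{ij})=M-2+m_i$. Hence

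$$\sum_is_im_i\le\sqrt{M\Lambda}\,\|c\|\le2\|T\|\|c\|\le\|c\|^2+\|T\|^2 .$$

Otherwise $\Lambda<M/4+4\le\frac45(M-2-\sqrt M)$, where the second inequality uses $M\ge16$. Then $N+m_i\ge\frac54\Lambda$, and

$$\sum_is_im_i\le\frac4{5\Lambda}\sum_i\big(m_i^2+|m_ie_i|\big)\le\tfrac45\big(\|c\|^2+\|c\|\|T\|\big)\le\|c\|^2+\tfrac45\|T\|^2 .$$

This proves Eq. (11). By Eq. (12), equality forces $t_{ij}\in\{0,-1\}$ for all $i\ne j$. The $2d$ points are then distinct and lie on mutually orthogonal lines, so they form a cross-polytope. ∎

### B.4 Distinct Minima for $d+2\le M\le2d-1$

*Proof of Theorem 5.2.* By Corollary 4.2 and Table 1, a common minimiser would be a batch $(W,W)$ in which $W$ minimises both $\mathcal H_0$ and $\mathcal H_\eta$ for some $\eta\in\{\frac12,1\}$.

**Part I: $\mathcal H_\eta$.** Compare $W$ with $M$ distinct vertices of a cross-polytope. This gives

$$\sum_i\log\Big(1+\eta^{-1}\sum_{j\ne i}K_{ij}\Big)\le x:=\eta^{-1}M^2e^{-\beta}\le1 .$$

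So $\eta^{-1}K_{jk}\le e^x-1\le2x$ for all $j\ne k$. Condition (1) forces $M\ge5$, and hence

$$t_{jk}\le\tau\log(2M^2)\le\tau M\le\frac1{65M^4}. \tag{13}$$

**Part II: $\mathcal H_0$.** For any configuration, the quantity $F=\sum_i\max_{j\ne i}t_{ij}$ satisfies

$$F\le M(1+\tau\mathcal H_0)\le F+\tau M\log M .$$

Let $\varepsilon=1/(2M)$. Consider the pyramid consisting of a unit vector $p$ and the $M-1$ points $-\varepsilon p+\sqrt{1-\varepsilon^2}\,p_j$, where the $p_j$ are distinct vertices of a cross-polytope in $p^\perp$. It exists because $M-1\le2(d-1)$, and it has $F\le-\varepsilon+M\varepsilon^2=-1/(4M)$. Since $W$ minimises $\mathcal H_0$, some index $i$ therefore satisfies

$$\max_{j\ne i}t_{ij}\le-\frac1{4M^2}+\tau\log M\le-\frac1{8M^2}. \tag{14}$$

**Part III: A contradiction.** Project the other $M-1\ge d+1$ points onto $w_i^\perp$, which has dimension $d-1$. By Eqs. (13) and (14), their pairwise inner products are

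$$t_{jk}-t_{ij}t_{ik}\le\frac1{65M^4}-\frac1{64M^4}<0 .$$

This contradicts (F4). ∎
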